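# Tensorized Deterministic Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensorized random projections compress a tensor with $d^N$ entries to a short vector, and they succeed with high probability on inputs fixed in advance. We show that low rank inputs can be compressed with no randomness and then reconstructed. We study one explicit linear map whose rows are tensor trains (TT). Its first $5ds^2$ coordinates determine every tensor of mode size $d$ whose TT ranks sum to at most $s$, and this number is optimal up to a constant factor. A deterministic polynomial time algorithm, analogous to Prony's method, recovers the tensor. The algorithm is stable: its error is at most $\exp(\mathrm{poly}(d,s))$ times the noise, so polynomially many bits per coordinate suffice. Earlier explicit recovery schemes for high order tensors used quasi-polynomially many measurements. The map is not a near-isometry, and finding an explicit one of polynomial size remains open.

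## 1 Introduction

Random projections reduce the dimension of data while keeping its geometry. For high order tensors the projection must itself be stored in compressed form. Rakhshan and Rabusseau [1] achieved this by drawing each row as a random tensor train [2]. Their map is cheap to apply to inputs in the TT or CP format, and later work showed that maps of this kind also preserve subspaces [3, 4].

These guarantees are probabilistic and concern inputs chosen independently of the map. They also give no way back from the sketch to the tensor. For sparse vectors and low rank matrices, both limitations can be removed. Prony's method [5] recovers every $s$-sparse vector from $2s$ explicit measurements. Forbes and Shpilka [6] recover every $d\times d$ matrix of rank $R$ from $O(dR)$ explicit measurements. For tensors of order $N$, however, their number of measurements grows like $R^{O(\log N)}$.

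In this work we give such a scheme for tensors of any order, with polynomial size and polynomial running time. Intuitively, the map turns a tensor into a function of one variable, a combination of iterated integrals, and keeps its first Taylor coefficients. If the tensor has low TT ranks, this function satisfies a linear differential equation of low order. The decoder finds such an equation from the coefficients, builds its solutions one TT core at a time, and solves a small least squares problem. These are the three steps of Prony's method, with a differential equation in place of a recurrence.

**Summary of contributions.** Let $s$ bound the sum of the TT ranks.

- We give a deterministic polynomial time decoder that recovers every such tensor from $5ds^2$ explicit linear measurements. For TT or CP rank $R$, this is $O(dN^2R^2)$ measurements.
- We prove that the map and the decoder are stable, uniformly over all inputs. The bound does not depend on the singular values of the unfoldings, so it also covers nearly degenerate tensors.
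- We show that $\Omega(ds^2)$ measurements are necessary for any linear map.

The result falls short of an explicit Johnson-Lindenstrauss transform in two ways. The distortion is $\exp(\mathrm{poly}(d,s))$ rather than $1+\varepsilon$. Also, optimality is in terms of the rank sum $s$. When all ranks equal $R$, our count is a factor $O(N)$ above the number of parameters.

**Related work.** The closest work is a recent preprint of OpenAI [7]. It constructs one tuple of rational matrices, of dimension $O(ds^2)$, on which every nonzero noncommutative formula of size $s$ in $d$ variables is nonzero. To our understanding it also rests on truncated iterated integrals and a bound on their order of vanishing. The form of our map and its qualitative injectivity should be credited to that work, and we claim neither. Its stated result concerns detecting a nonzero input. Our contributions are reconstruction and stability.

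Several tools are classical. Iterated integrals, their products and their monodromy are treated by Chen [8]. Bounding vanishing orders by a determinant goes back to Siegel and Shidlovskii [9], and factoring a differential operator through Wronskians goes back to Frobenius and Pólya [10]. Guessing a differential equation from a series is standard in computer algebra, as is computing its solutions as nested integrals [11].

## 2 Preliminaries

### 2.1 Notations

We write $[d]=\{1,\dots,d\}$ with $d\ge2$. A multi-index is a word $w$ over $[d]$, of length $|w|$, and $\emptyset$ is the empty word. The norm $\|\cdot\|$ of a vector, tensor or polynomial is the Euclidean norm of its coefficients. For a power series $g$, the vector of its first $m$ coefficients is $[g]_m$. Running times count arithmetic operations and singular value decompositions of matrices of polynomial size.

### 2.2 Tensors

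Let $\mathcal X\in(\mathbb R^d)^{\otimes N}$. Smaller modes can be padded with zeros. For $0\le j\le N$, let $r_j(\mathcal X)$ be the rank of the unfolding whose rows are indexed by the first $j$ modes. These are the ranks of a minimal TT decomposition [2]. We define the *total rank* and the corresponding class by

$$s(\mathcal X)=\sum_{j=0}^N r_j(\mathcal X),\qquad \mathcal T_s=\{\mathcal X: s(\mathcal X)\le s\}.$$

We assume $s\ge N+1$, since otherwise $\mathcal T_s=\{0\}$. A tensor of TT rank or CP rank at most $R$ has total rank at most $(N-1)R+2$.

### 2.3 Iterated integrals

Define functions analytic in the unit disc by

$$L_\emptyset=1,\qquad L_{wa}(t)=\int_0^t\frac{L_w(u)}{a-u}\,du\qquad(a\in[d]).$$

Their Taylor coefficients lie in $[0,1]$. Indeed, they are nonnegative, they are largest for the word $1\cdots1$, and $\sum_{j\ge0}L_{1^j}=1/(1-t)$. The product rule and induction show that $L_uL_v$ is an integer combination of the $L_w$.

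If $g=\sum_wp_wL_w$ is a finite sum with rational coefficients $p_w\in\mathbb C(t)$, then

$$g'=\sum_w\Big(p_w'+\sum_{a}\frac{p_{wa}}{a-t}\Big)L_w. \tag{1}$$

We include a proof of the following classical fact.

**Lemma 1.** *The functions $L_w$ are linearly independent over $\mathbb C(t)$.*

*Proof.* Take a nontrivial relation whose longest words have the least possible length $j$, with as few words of that length as possible. Scale it so that one of these words has coefficient $1$. Clearly $j\ge1$. By minimality, all coefficients of the differentiated relation (1) vanish. So $p_w$ is constant for $|w|=j$, and $p_v'+\sum_ap_{va}/(a-t)=0$ for $|v|=j-1$. The derivative of a rational function has no residues. Hence every $p_{va}$ is zero, a contradiction. ∎

By Lemma 1 we can define the *slicing operators*

$$\partial_a\sum_wp_wL_w=\sum_wp_{aw}L_w .$$

They commute with multiplication by rational functions and, by (1), with differentiation. So **they commute with every differential operator with rational coefficients**. A function $g$ is rational exactly when $\partial_ag=0$ for all $a$. For a word $u$ we write $\partial_ug=\sum_wp_{uw}L_w$.

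Let $\mathcal A_e$ be the space of sums $\sum_{|w|\le N}p_wL_w$ in which each $p_w$ is a polynomial of degree at most $e$. We give it the norm $\|g\|^2=\sum_w\|p_w\|^2$. Put

$$Q(t)=\prod_{a\in[d]}(a-t),\qquad \theta=Q(t)\,\frac{d}{dt}.$$

By (1), $\theta$ maps $\mathcal A_e$ into $\mathcal A_{e+d-1}$.

We identify a tensor $\mathcal X$ of order at most $N$ with the function $\sum_w\mathcal X_wL_w\in\mathcal A_0$. This preserves norms, and $\partial_u\mathcal X$ is the slice obtained by fixing the first indices to $u$.

A linear subspace $S\subseteq\mathcal A_e$ is *closed* if $\partial_aS\subseteq S$ for all $a$. The slices of an order $N$ tensor span a closed subspace $S(\mathcal X)$. Those with $|u|=j$ span the row space of the $j$-th unfolding, so

$$\dim S(\mathcal X)=s(\mathcal X). \tag{2}$$

## 3 Tensorized Deterministic Projections

As in [1], each coordinate of the map is an inner product with a tensor train. Here all cores are equal and given by a formula.

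**Definition 1.** For $a\in[d]$, let $\mathbf G_a$ be the $k\times k$ matrix, indexed from $0$, with

$$(\mathbf G_a)_{m,n}=\begin{cases}a^{m-n}/n&\text{if } m<n,\\ 0&\text{otherwise.}\end{cases}$$

The *deterministic TT projection* $f_k:(\mathbb R^d)^{\otimes N}\to\mathbb R^k$ is

$$f_k(\mathcal X)=\sum_{w\in[d]^N}\mathcal X_w\;\mathbf e_0^{\mathsf T}\mathbf G_{w_1}\cdots\mathbf G_{w_N}.$$

Expanding $1/(a-u)$ shows that $\mathbf G_a$ maps $[L_w]_k$ to $[L_{wa}]_k$. Therefore

$$f_k(\mathcal X)=[\mathcal X]_k,\qquad \|f_k\|_{\mathrm{op}}\le\sqrt{kd^N}.$$

Multiplying a row vector by $\mathbf G_a$ takes $O(k)$ operations, using a running geometric sum. So $f_k(\mathcal X)$ costs $O(kNdR^2)$ operations for an input of TT rank $R$, and updating one entry of $\mathcal X$ costs $O(kN)$. No random bits or matrices need to be stored.

We now describe the decoder. Set

$$k=5ds^2,\qquad \nu=2s-1,\qquad e_0=\nu(d-1),\qquad \tau=\exp\big(-(ds)^{C_0}\big),$$

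where $C_0$ is an absolute constant fixed in Section 5.3. Let $\mathcal P$ be the space of real operators

$$P=\sum_{m=0}^{\nu}q_m(t)\,\theta^m,\qquad \deg q_m\le e_0,$$

with norm $\|P\|^2=\sum_m\|q_m\|^2$. Each $P\in\mathcal P$ maps $\mathcal A_0$ into $\mathcal A_{2e_0}$. Moreover, $[Pg]_{k-\nu}$ depends only on $[g]_k$.

**Definition 2 (decoder).** The input $\mathbf y\in\mathbb R^k$ is read as the polynomial $y(t)=\sum_{n<k}y_nt^n$.

1. *Find an equation.* Choose $P\in\mathcal P$ with $\|P\|=1$ that minimizes $\|[Py]_{k-\nu}\|$.
2. *Find its solutions.* For $j=0,\dots,N$, let $U_j$ be the space of real order $j$ tensors $g$ with $\partial_ag\in S_{j-1}$ for all $a$, where $U_0=\mathbb R$. Let $S_j$ be the span of the right singular vectors of $P:U_j\to\mathcal A_{2e_0}$ with singular value at most $\tau$.
3. *Fit the data.* Output $\widehat{\mathcal X}\in S_N$ minimizing $\|f_k(\widehat{\mathcal X})-\mathbf y\|$.

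Since $U_j=\mathbb R^d\otimes S_{j-1}$, each round of Step 2 produces one TT core, from right to left.

## 4 Main Results

Below, $\kappa=\exp((ds)^C)$ for an absolute constant $C$. The first theorem says that $f_k$ is a stable embedding of all low rank tensors at once.

**Theorem 1.** *If $k\ge2ds^2$, then for all $\mathcal X,\mathcal Y\in\mathcal T_s$,*

$$\kappa^{-1}\|\mathcal X-\mathcal Y\|\le\|f_k(\mathcal X)-f_k(\mathcal Y)\|\le\sqrt{kd^N}\,\|\mathcal X-\mathcal Y\|.$$

Our main result is that the embedding can be inverted efficiently, with the same kind of stability.

**Theorem 2.** *Let $k=5ds^2$. On any input $\mathbf y$, the decoder runs in time $\mathrm{poly}(d,s)$ and returns a tensor $\widehat{\mathcal X}\in\mathcal T_{2s-1}$ in the TT format. For every $\mathcal X\in\mathcal T_s$,*

$$\|\widehat{\mathcal X}-\mathcal X\|\le\kappa\,\|\mathbf y-f_k(\mathcal X)\|.$$

*In particular, $\widehat{\mathcal X}=\mathcal X$ when $\mathbf y=f_k(\mathcal X)$.*

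The number of measurements is optimal up to a constant factor.

**Theorem 3.** *If $2N+8\le s\le d^{\lfloor(N-1)/2\rfloor}$, then every linear map that is injective on $\mathcal T_s$ has at least $ds^2/64$ rows.*

Theorem 2 has the following consequences.

**Corollary 4.**

1. *Every tensor of TT rank or CP rank at most $R$ is recovered, in the TT format and in polynomial time, from $O(dN^2R^2)$ explicit measurements.*
2. *For tensors in $\mathcal T_s$ of norm at most $1$, it suffices to store $(ds)^{O(1)}+\log_2(1/\varepsilon)$ bits of each coordinate. Each tensor is then recovered within $\varepsilon$, and every pairwise distance within $2\varepsilon$.*
3. *For an arbitrary tensor $\mathcal Y$, decoding $f_k(\mathcal Y)$ gives error at most $(1+\kappa\sqrt{kd^N})\min_{\mathcal X\in\mathcal T_s}\|\mathcal Y-\mathcal X\|$.*
4. *There is one explicit tuple of rational matrices, of dimension $\mathrm{poly}(d,m)$, with the following property. Any real noncommutative polynomial in $d$ variables computed by an algebraic branching program with $m$ vertices can be reconstructed, deterministically and in polynomial time, from its value at this tuple.*

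An exponential factor in item 3 is unavoidable for any fixed linear map with $k$ rows, by an argument of Cohen, Dahmen and DeVore [12]. Some standard basis tensor lies within $\sqrt{k/d^N}$ of the kernel. Its projection on the kernel has the same sketch as $0$, which forces a factor of at least $\sqrt{d^N/k-1}$. Our factor is larger than this, and we have not tried to optimize $C$.

### 4.1 Comparison to related work

The maps in [1, 3, 4] have distortion $1+\varepsilon$, which is far better than ours. They are random, and their guarantees apply to a fixed point set or subspace. Streaming TT approximation [13] recovers a fixed tensor of TT rank $R$ from $O(NdR^2)$ random measurements, again with a guarantee for each input separately. Dense random maps satisfy a restricted isometry property on all low rank tensor trains [14], but each of their rows has $d^N$ unstructured entries. Theorem 2 uses one explicit map for all inputs, and both encoding and decoding take polynomial time.

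Among explicit constructions, the recovery scheme for CP rank in [6] and the hitting sets for TT rank in [15] have quasi-polynomial size. They use rank one measurements. Our rows have TT rank up to $k$, so we do not obtain a polynomial size hitting set of rank one tensors. Compared with [7], Theorem 1 replaces nonvanishing by a uniform lower bound, and item 4 of Corollary 4 replaces detection by reconstruction.

## 5 Proofs

We first study Wronskians of closed subspaces, and then derive the theorems.

Throughout, closed subspaces have dimension $\rho\le2s$ and lie in $\mathcal A_e$ with $e\le4ds$. Recall that $N<s$. The letter $\Gamma$ denotes a bound of the form $\exp((ds)^{C'})$ with $C'$ absolute, and its value may change between occurrences. When a step is repeated $O(s)$ times with the same $\Gamma$, the resulting power is again such a bound.

We use three crude estimates freely, for all degrees polynomial in $ds$:

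- The space $\mathcal A_e$ has dimension at most $\Gamma$.
- The operators $\theta^m$ with $m\le2s$, and the operators of norm $1$ in $\mathcal P$, have operator norm at most $\Gamma$ on $\mathcal A_e$.
- Every Taylor coefficient of $g\in\mathcal A_e$ has modulus at most $\Gamma\|g\|$.

### 5.1 Wronskians of closed subspaces

Let $S\subseteq\mathcal A_e$ be a closed complex subspace of dimension $\rho\ge1$, with orthonormal basis $b_1,\dots,b_\rho$. Define

$$W=\det\big(\theta^mb_l\big)_{0\le m<\rho,\ 1\le l\le\rho},\qquad E=\rho e+(d-1)\frac{\rho(\rho-1)}2 .$$

Changing the orthonormal basis multiplies $W$ by a constant of modulus one.

**Lemma 2.** *$W$ is a polynomial of degree at most $E$, and $\|W\|\ge1/\Gamma$.*

*Proof.* Each $\partial_a$ shortens words. By refining the filtration of $S$ by word length, we may assume that $\partial_ab_i\in\mathrm{span}(b_1,\dots,b_{i-1})$ for all $a$ and $i$. Let $W_i$ be the Wronskian of $b_1,\dots,b_i$, defined as above, and let $W_0=1$.

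**Factorization.** Define recursively

$$\varphi_i=T_{i-1}\cdots T_1b_i,\qquad T_i=\theta-\frac{\theta\varphi_i}{\varphi_i}.$$

We claim that $\varphi_i$ is a nonzero rational function and that $T_i\cdots T_1$ annihilates $b_1,\dots,b_i$.

Assume this for smaller indices. Then $\partial_a\varphi_i=T_{i-1}\cdots T_1\partial_ab_i=0$ for all $a$, so $\varphi_i$ is rational. It is nonzero because an operator of order $i-1$ cannot annihilate $i$ independent functions. Finally $T_i\varphi_i=0$, which proves the claim.

The operator $T_m\cdots T_1$ is monic of degree $m$ in $\theta$. Row operations therefore make the Wronskian matrix triangular, and

$$W_i=\varphi_1\cdots\varphi_i .$$

So $W_i$ is rational and nonzero. On the other hand, expanding the determinant writes $W_i$ as a combination of the $L_w$ with polynomial coefficients of degree at most $E$. By Lemma 1, only the coefficient of $L_\emptyset$ survives. Hence $W_i$ is a polynomial of degree at most $E$.

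It remains to prove that

$$\|W_i\|\ge\|W_{i-1}\|/\Gamma\qquad(1\le i\le\rho), \tag{3}$$

with $\Gamma$ independent of $i$.

**A curve that avoids the zeros.** The polynomials $W_1,\dots,W_\rho$ have at most $\rho E$ zeros in total. Put $\delta=1/(64(\rho E+1))$. For each $c\in\{0,\dots,d\}$ choose a circle $C_c$ with centre $c$ and radius in $(1/8,1/4)$. Also choose a horizontal line at a height in $(1/16,1/8)$. We can take all of them at distance at least $\delta$ from the zeros, since each zero excludes an interval of length $2\delta$ from each choice.

Let $\Omega$ be the union of the circles and the part of the line with real part in $[0,d]$. On $\Omega$ we have

$$|t|\le d+1,\qquad |t-a|\ge\tfrac1{16}\ \ (a\in[d]),\qquad |Q|\ge\tfrac1{32},\qquad \Big|\frac{\varphi_m'}{\varphi_m}\Big|\le\frac{2E}\delta . \tag{4}$$

The last bound holds because $\varphi_m=W_m/W_{m-1}$.

Let $t_0\in\Omega$ be the point where the line meets $C_0$. Call a path *admissible* if it starts at $t_0$, stays in $\Omega$, and has length at most $\ell=3dN+2$. For $h\in\mathcal A_e$, let $B(h)$ be the largest modulus reached by the analytic continuation of $h$ along admissible paths.

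We have $B(L_w)\le\exp(16(\ell+1))$. Indeed, $L_w$ is an iterated integral of forms bounded by $16$, along a path from $0$ of length at most $\ell+1$. Hence $B(h)\le\Gamma\|h\|$.

**Values control coefficients.** We prove the converse bound

$$\|h\|\le\Gamma B(h)\qquad(h\in\mathcal A_e). \tag{5}$$

Consider the loop that follows the line from $t_0$ to $C_a$, goes once counterclockwise around $C_a$, and returns. Its length is at most $3d$. Let $M_a$ denote analytic continuation along this loop. It is linear over $\mathbb C(t)$ and commutes with differentiation.

We have $(M_a-1)L_\emptyset=0$, and $(M_a-1)L_b$ equals $-2\pi\mathrm i$ if $b=a$ and $0$ otherwise. Moreover, $(M_a-1)L_{wb}$ is an antiderivative of $\big((M_a-1)L_w\big)/(b-t)$. Induction on $|w|$ gives

$$(M_a-1)L_w=-2\pi\mathrm i\,\partial_aL_w+\big(\text{a combination of the }L_v\text{ with }|v|\le|w|-2\big).$$

Suppose $h=\sum_wp_wL_w$ involves only words of length at most $j$. For $|w|=j$ it follows that

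$$(M_{w_j}-1)\cdots(M_{w_1}-1)\,h=(-2\pi\mathrm i)^j\,p_w .$$

The left side is a signed sum of $2^j$ continuations of $h$, each along at most $N$ loops. Continuing further along $C_0$ keeps these paths admissible, so $|p_w|\le B(h)$ on $C_0$. By Cauchy's estimate, every coefficient of $p_w$ is at most $8^eB(h)$.

Thus the part $h_{\mathrm{top}}$ of $h$ on words of length $j$ satisfies $\|h_{\mathrm{top}}\|\le\Gamma B(h)$. This also gives $B(h-h_{\mathrm{top}})\le\Gamma B(h)$. Applying this for $j=N,\dots,0$ proves (5).

**The differential equation controls values.** Fix $i$. The matrix with entries $(T_m\cdots T_1b_l)(t_0)$, for $0\le m\le i-2$ and $1\le l\le i-1$, is triangular with nonzero diagonal entries $\varphi_l(t_0)$. So there is $u\in\mathrm{span}(b_1,\dots,b_{i-1})$ such that the functions

$$h_0=b_i-u,\qquad h_m=T_m\cdots T_1h_0$$

satisfy $h_m(t_0)=0$ for all $m\le i-2$. They also satisfy

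$$h_{m-1}'=\frac{\varphi_m'}{\varphi_m}\,h_{m-1}+\frac{h_m}{Q}\quad(1\le m\le i-1),\qquad h_{i-1}=\varphi_i .$$

By (4), the coefficients of this system are bounded on $\Omega$ by a polynomial in $ds$. Admissible paths have polynomial length. Grönwall's inequality therefore gives $B(h_0)\le\Gamma\max_\Omega|\varphi_i|$.

Since $u$ is orthogonal to $b_i$, we have $\|h_0\|\ge1$. By (5), there is $t_1\in\Omega$ with

$$|W_i(t_1)|\ge|W_{i-1}(t_1)|/\Gamma .$$

Clearly $|W_i(t_1)|\le\Gamma\|W_i\|$. To bound the right side, write $W_{i-1}=c\prod_z(t-z)$. Each zero satisfies $|t_1-z|\ge\delta$, and $|t_1|\le d+1$. These imply $|t_1-z|\ge\delta(1+|z|)/(2d+4)$. Since $\|W_{i-1}\|\le|c|\prod_z(1+|z|)$, we get $|W_{i-1}(t_1)|\ge\|W_{i-1}\|/\Gamma$.

This proves (3), and the lemma follows. ∎

The next lemma contains the two facts that the decoder needs. Short Taylor expansions control the norm, and an operator cannot nearly annihilate a closed subspace whose dimension exceeds its order.

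**Lemma 3.** *With $S$, $\rho$, $E$ and $b_1,\dots,b_\rho$ as above:*

*(a) Every $g\in S$ satisfies $\|g\|\le\Gamma\,\|[g]_{E+\rho}\|$.*

*(b) If $\rho=2s$, then every $P\in\mathcal P$ with $\|P\|=1$ satisfies $\max_l\|Pb_l\|\ge1/\Gamma$.*

*Proof.* (a) Assume $\|g\|=1$, and choose the orthonormal basis with $b_1=g$. Expand $W$ along its first column. The coefficients of $W$ of degree at most $E$ are then linear forms in $[g]_{E+\rho}$, with coefficients bounded by $\Gamma$. Hence $\|W\|\le\Gamma\|[g]_{E+\rho}\|$, and Lemma 2 applies.

(b) Choose $\mu$ with $\|q_\mu\|\ge(2s)^{-1/2}$. Replace row $\mu$ of the Wronskian matrix by $(Pb_l)_l$. The determinant becomes $q_\mu W$, and expanding along that row gives $\|q_\mu W\|\le\Gamma\max_l\|Pb_l\|$.

The Mahler measure $\mathsf M$ is multiplicative and satisfies $\mathsf M(p)\le\|p\|\le2^{\deg p}\mathsf M(p)$. Therefore

$$\|q_\mu W\|\ge2^{-E-e_0}\|q_\mu\|\,\|W\|\ge1/\Gamma. \qquad ∎$$

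We apply Lemma 3 to real subspaces by passing to their complex spans.

### 5.2 Proof of Theorem 1

The upper bound is the operator norm bound of Section 3. For the lower bound, $\mathcal X-\mathcal Y$ lies in the closed subspace $S(\mathcal X)+S(\mathcal Y)\subseteq\mathcal A_0$. By (2), its dimension is at most $2s$. With $e=0$ we have

$$E+\rho\le2(d-1)s^2+2s\le2ds^2,$$

so Lemma 3(a) gives the claim. ∎

### 5.3 Proof of Theorem 2

Fix $\mathcal X\in\mathcal T_s$ and put $\eta=\|\mathbf y-f_k(\mathcal X)\|$.

**An exact equation exists.** Take a basis of $S(\mathcal X)$. For each basis element $b$, require that the coefficient of $L_\emptyset$ in $P_*b$ vanish. This gives at most $s(2e_0+1)$ linear conditions on $P_*\in\mathcal P$. Since $\dim\mathcal P=2s(e_0+1)$, there is a solution with $\|P_*\|=1$.

The coefficient of $L_u$ in $P_*\mathcal X$ equals the coefficient of $L_\emptyset$ in $\partial_uP_*\mathcal X=P_*\partial_u\mathcal X$, which is zero. Hence $P_*\mathcal X=0$.

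**Step 1 finds an approximate equation.** Let $P$ be the operator chosen in Step 1. By minimality,

$$\|[Py]_{k-\nu}\|\le\|[P_*y]_{k-\nu}\|=\|[P_*(y-\mathcal X)]_{k-\nu}\|\le\Gamma\eta .$$

Consequently $\|[P\mathcal X]_{k-\nu}\|\le\Gamma\eta$.

Now $P\mathcal X$ lies in $P\,S(\mathcal X)\subseteq\mathcal A_{2e_0}$. This subspace is closed, because $P$ commutes with slicing, and it has dimension at most $s$. Its parameters satisfy

$$E+\rho+\nu\le4(d-1)s^2+\tfrac12(d-1)s^2+3s\le k .$$

Lemma 3(a) turns the bound on finitely many Taylor coefficients into

$$\xi:=\|P\mathcal X\|\le\Gamma\eta . \tag{6}$$

**Step 2 keeps few directions.** Choose $C_0$ so that $\tau$ is smaller than the lower bound in Lemma 3(b). We claim that

$$\sum_{j=0}^N\dim S_j\le2s-1. \tag{7}$$

Otherwise, for some $j$ and some subspace $S_j'\subseteq S_j$, the space $S_0\oplus\dots\oplus S_{j-1}\oplus S_j'$ has dimension exactly $2s$. It is closed by construction. Taking an orthonormal basis in each summand gives an orthonormal basis with $\|Pb_l\|\le\tau$ for all $l$. This contradicts Lemma 3(b).

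So $S=\bigoplus_jS_j$ is a closed subspace of dimension at most $2s-1$. By (2), every element of $S_N$ belongs to $\mathcal T_{2s-1}$.

**Step 2 keeps the input.** Put $\mathcal X^{(-1)}=\mathcal X$. For $j=0,\dots,N$, obtain $\mathcal X^{(j)}$ by projecting each slice $\partial_u\mathcal X^{(j-1)}$ with $|u|=N-j$ orthogonally onto $S_j$. By induction, these slices belong to $U_j$ before they are projected. Let $\varepsilon_j=\|\mathcal X-\mathcal X^{(j)}\|$.

The functions $\partial_uP\mathcal X$, for words $u$ of equal length, use disjoint sets of coefficients of $P\mathcal X$. Hence

$$\sum_{|u|=N-j}\|P\partial_u\mathcal X\|^2=\sum_{|u|=N-j}\|\partial_uP\mathcal X\|^2\le\xi^2 .$$

Let $A\le\Gamma$ be the operator norm of $P$ on $\mathcal A_0$. The triangle inequality gives

$$\Big(\sum_{|u|=N-j}\|P\partial_u\mathcal X^{(j-1)}\|^2\Big)^{1/2}\le\xi+A\varepsilon_{j-1}.$$

By the definition of $S_j$, every $g\in U_j$ is within distance $\|Pg\|/\tau$ of $S_j$. Therefore

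$$\varepsilon_j\le\varepsilon_{j-1}+\frac{\xi+A\varepsilon_{j-1}}{\tau},\qquad\varepsilon_{-1}=0 .$$

After $N+1$ rounds, (6) yields a tensor $\mathcal X^{(N)}\in S_N$ with $\varepsilon_N\le\Gamma\xi\le\Gamma\eta$.

**Step 3 identifies the input.** We have

$$\|f_k(\mathcal X^{(N)})-\mathbf y\|\le\eta+\sqrt{kd^N}\,\varepsilon_N\le\Gamma\eta .$$

The minimizer $\widehat{\mathcal X}$ does at least as well, so $\|f_k(\widehat{\mathcal X}-\mathcal X^{(N)})\|\le\Gamma\eta$. This difference lies in the closed subspace $S\subseteq\mathcal A_0$. By (7), that subspace has $E+\rho\le2ds^2\le k$. Lemma 3(a) gives $\|\widehat{\mathcal X}-\mathcal X^{(N)}\|\le\Gamma\eta$, and therefore $\|\widehat{\mathcal X}-\mathcal X\|\le\Gamma\eta$.

**Running time.** Step 1 is a singular value decomposition of polynomial size. The bound (7) holds for every $\mathbf y$, so $\dim U_j<2ds$. We store an orthonormal basis of $S_j$ by its coordinates in $\mathbb R^d\otimes S_{j-1}$, which form a TT core.

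Step 2 needs the Gram matrix of $P$ on $U_j$. For a tensor train $g$, consider the partial tensors obtained by contracting its first $i$ cores. By (1), $\theta$ sends a partial tensor of order $i$ to a combination of those of order $i-1$, with polynomial coefficients read off from the $i$-th core. So $Pg$ can be computed as a combination of partial tensors with polynomial coefficients. Inner products of partial tensors are ordinary TT contractions, which gives the Gram matrix in polynomial time.

Step 3 applies $f_k$ to fewer than $2s$ tensor trains and solves a least squares problem. ∎

### 5.4 Proofs of Theorem 3 and Corollary 4

**Theorem 3.** Put $R=\lfloor(s-N-1)/4\rfloor$ and $m=\lfloor(N-1)/2\rfloor$. The hypotheses give $s/8\le R\le d^m$.

Let $F$ consist of the first $R$ words of length $m$ in lexicographic order. Let $F'$ consist of the reversals of the first $R$ words of length $N-m-1$. The tensors supported on words $uav$, with $u\in F$, $a\in[d]$ and $v\in F'$, form a linear space of dimension $dR^2$.

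The words of $F$ have at most $1+R/d^i$ distinct prefixes of length $m-i$. The same bound holds for the suffixes of words of $F'$ obtained by deleting $i$ letters. These numbers bound the unfolding ranks. So every tensor in the space has total rank at most $N+1+4R\le s$, and an injective linear map needs at least $dR^2\ge ds^2/64$ rows. ∎

**Corollary 4.** Item 1 is Theorem 2 with $s=(N-1)R+2$. For item 2, treat rounding as noise. For item 3, treat $f_k(\mathcal Y-\mathcal X)$ as noise.

For item 4, the polynomial has degree less than $m$. The coefficient tensor $\mathcal X_j$ of its degree $j$ part has TT rank at most $m$, so we can take $s=m^2$. The value of the polynomial at $(\lambda\mathbf G_1,\dots,\lambda\mathbf G_d)$ has first row $\sum_j\lambda^jf_k(\mathcal X_j)$. Place the tuples for $\lambda=1,\dots,m$ in diagonal blocks. Interpolation in $\lambda$ gives each $f_k(\mathcal X_j)$, and Theorem 2 recovers each $\mathcal X_j$. ∎

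## 6 Conclusion

One explicit tensorized projection, with $\Theta(ds^2)$ rows, encodes every tensor of total TT rank at most $s$. It can be inverted deterministically in polynomial time, and polynomial precision suffices. The proof rests on a uniform lower bound for Wronskians of subspaces that are closed under slicing.

Two problems remain. The first is to reduce the count for uniform rank $R$ from $O(dN^2R^2)$ to $O(dNR^2)$. The second, and more important, is to reduce the distortion. Our stability constant is too large for ordinary floating point arithmetic. An explicit map of polynomial size with distortion $1+\varepsilon$ would remove the randomness from tensorized projections on low rank inputs altogether.
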